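# A Short Proof That D-separators Can Be Changed One Node at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian, Paz and Pearl proved that if a set $Z$ and a strictly larger set both d-separate $X$ from $Y$ in a directed acyclic graph (DAG), then some single node of the larger set can be added to $Z$ without destroying separation. It follows that a separator with no removable node is minimal. We prove their theorem in two short paragraphs, directly from the definition of d-separation, for disjoint sets $X$ and $Y$ in a finite DAG. The proof names the node in advance, examines one path, and cuts that path at most once. It also yields a linear-time construction of a chain of separators between two given nested ones, and an extension to separators that are not nested.

## 1 Introduction

A set of nodes that d-separates two variables tells us what to measure in order to make them independent, so we would like it to contain nothing superfluous. Checking this is not a trivial matter, because conditioning on a node can open paths as well as close them. Conceivably, two nodes could be removed together although neither could be removed alone. The main theorem of [Tian et al 98] rules this out in every dag.

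Their proof introduces *activated paths*, joins pieces of two such paths to obtain an ancestry relation, and iterates until a directed cycle appears. They also derive the minimality criterion from the moralization theorem of [Lauritzen et al 90]. This paper gives a proof that needs no auxiliary notion and no preliminary lemma. Its two cases are instances of known facts about ancestors [Pearl and Robins 95, Richardson 96], which we prove on the spot. The simplification comes from choosing the node before looking at any path, and from cutting the path at a point where the replacement cannot cross the part that is kept.

Section 2 proves the theorem and compares the proof with earlier arguments. Section 3 turns the choice of node into an algorithm. Section 4 treats two arbitrary separators.

## 2 Adding One Node to a Separator

Throughout, $D$ is a finite dag, and $X$ and $Y$ are disjoint sets of nodes, possibly singletons. $An(T)$ consists of the nodes of $T$ and all their ancestors.

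**Problem 1 (one-node extension)** *Given two separators, one properly contained in the other, find a node of the larger that can be added to the smaller without destroying separation.*

We use the standard definition.

**Definition 1 (d-separation)** *A path is a sequence of distinct nodes in which consecutive nodes are adjacent. An inner node is a* collider *if both of its edges on the path point into it. A path is* active *given a set $T$ if its colliders lie in $An(T)$ and its other nodes lie outside $T$. A set $T$ disjoint from $X\cup Y$ is a* separator *if no path from $X$ to $Y$ is active given $T$.*

The first assertion below is Theorem 1 of [Tian et al 98].

**Theorem 1** *Let $Z$ and $Z\cup W$ be separators, where $W$ is nonempty and disjoint from $Z$. Then $Z\cup\{w\}$ is a separator for some $w\in W$. We may take for $w$ any node of $W$ in $A=An(X\cup Y\cup Z)$ or, if there is none, any node of $W$ that has no other ancestor in $W$.*

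**Proof:** Such a $w$ exists because $D$ is acyclic. Suppose that a path $p$ from $X$ to $Y$ is active given $Z\cup\{w\}$.

*Case 1: $w\in A$.* By the symmetry of $X$ and $Y$, assume $w\in An(Y\cup Z)$. Then every collider of $p$ lies in $An(Z)$ or in $B=An(Y)-An(Z)$. Since $p$ is not active given $Z$, it meets $B$. Follow $p$ from $X$ to its first node in $B$, and continue from there along a directed path to $Y$. The directed path stays in $B$, so it avoids both $Z$ and the earlier part of $p$. We thus obtain a path whose non-colliders lie outside $Z$, and whose colliders are colliders of $p$ outside $B$, hence in $An(Z)$. This path is active given $Z$, a contradiction.

*Case 2: $w\notin A$.* Starting at any node of $p$ and following the arrows along $p$, we stop at an endpoint or a collider. Hence $p$ lies within $An(X\cup Y\cup Z\cup\{w\})$. By the choice of $w$, this set contains no other node of $W$. So $p$ remains active given $Z\cup W$, a contradiction. Q.E.D.

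**Corollary 1** *If $Z\subset S$ are separators, there is a chain of separators $Z=Z_0\subset Z_1\subset\cdots\subset Z_n=S$ in which each step adds one node.*

**Proof:** While $Z_i\neq S$, apply Theorem 1 to $Z_i$ with $W=S-Z_i$. Q.E.D.

**Corollary 2** *If $S$ is a separator and no set $S-\{u\}$ with $u\in S$ is a separator, then no proper subset of $S$ is a separator.*

**Proof:** If a proper subset $Z$ were a separator, the set $Z_{n-1}$ of Corollary 1 would be a separator of the form $S-\{u\}$. Q.E.D.

**Remark 1:** Both clauses in the choice of $w$ are needed. Take $Z=\emptyset$ and $W=\{a,b\}$. In the dag $X\to a\leftarrow h\to b\to Y$, the node $a$ has no other ancestor in $W$, yet only $b$, which lies in $A$, can be added. In the dag $X\to a\leftarrow b\leftarrow Y$, neither node lies in $A$, and only the ancestor $b$ can be added.

**Remark 2:** The facts behind the two cases are not new. That ancestors of $X\cup Y\cup Z$ may be added to a separator $Z$ is Lemma 11 of [Richardson 96]. Ancestors of $X\cup Y$ are treated in Lemma 1 of [Pearl and Robins 95], whose proof already adds one node at a time and appeals to symmetry. That a path active given $T$ stays within $An(X\cup Y\cup T)$ is the dag case of Lemma 3.13 of [Richardson and Spirtes 02]. Closely related rules are Lemma 2 of [Claassen and Heskes 11] and Lemmas 1–3 of [Cohen and Parmentier 19], and Theorem 1 can be deduced from either. Diverting a path along a directed path to an endpoint is also an old device, familiar from proofs of the moralization theorem.

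**Remark 3:** The arguments of Richardson and of Cohen and Parmentier cut a path at two colliders and attach a directed path at each. The original proof joins pieces of two different paths. In these constructions the pieces may intersect, so a complete account under Definition 1 must also show how to remove repeated nodes (see [Geiger et al 89]). Case 1 avoids this step. It cuts at the first *node* of $B$, whether or not that node is a collider, and the two pieces then lie on opposite sides of $B$. Table 1 summarizes the differences.

| Argument | Auxiliary notion | Needed beforehand | Work on paths |
|---|---|---|---|
| [Tian et al 98], Theorem 1 | activated paths | their characterization, and a lemma on pairs of them | one path per node of $W$, joined in pairs |
| [Tian et al 98], Remark 3 (gives Corollary 2) | moral graph | removal of non-ancestors, and the moralization theorem | done inside those two theorems |
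| Deduction from [Cohen and Parmentier 19] | none | three lemmas | two cuts, and pieces may intersect |
| Theorem 1 above | none | nothing | one path, at most one cut, no intersection |

Table 1: What each argument requires.

## 3 Finding a Chain of Separators

**Problem 2 (separator chain)** *Given separators $Z\subset S$, order the nodes of $S-Z$ so that adding them one by one to $Z$ gives a separator at every step.*

Since Theorem 1 specifies the node to add, this problem can be solved without any separation test.

**Algorithm 1 (separator chain)**

1. *Compute $A=An(X\cup Y\cup Z)$.*
2. *List the nodes of $(S-Z)\cap A$ in any order.*
3. *Append the nodes of $S-A$ in a topological order of $D$, ancestors first.*

*Return the list.*

**Analysis:** Each node listed in step 2 qualifies under the first clause of Theorem 1. During step 3, no unlisted node of $S-Z$ lies in $A$ or is an ancestor of a listed node. The second clause therefore applies, and the next node in topological order satisfies it. The algorithm performs one graph search and one topological sort, so it takes $O(|V|+|E|)$ time on a dag with $|V|$ nodes and $|E|$ edges.

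## 4 Separators That Are Not Nested

The same two arguments extend Corollary 1 to any pair of separators. Let $Z\triangle S$ denote the symmetric difference of $Z$ and $S$.

**Theorem 2** *Any separator $Z$ can be turned into any other separator $S$ by exactly $|Z\triangle S|$ additions and deletions of single nodes, in such a way that every intermediate set is a separator.*

**Proof:** We use induction on $|Z\triangle S|$, there being nothing to prove when $Z=S$. Let $w$ be the last node of $Z\triangle S$ in a topological order. Since a sequence of changes can be reversed, we may assume $w\in S-Z$. It suffices to show that $Z\cup\{w\}$ or $S-\{w\}$ is a separator, because either one reduces the symmetric difference by one node.

If $w\in An(X\cup Y\cup Z)$, then $Z\cup\{w\}$ is a separator by Case 1 above, which used only that $Z$ is a separator.

Otherwise $w\notin An(X\cup Y\cup(S-\{w\}))$, since the other nodes of $S-Z$ precede $w$. Following the arrows as in Case 2, we see that a path from $X$ to $Y$ that is active given $S-\{w\}$ would miss $w$, and would thus be active given $S$. Hence $S-\{w\}$ is a separator. Q.E.D.

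In the terminology of [Doignon and Falmagne 97], the separators of $X$ and $Y$ form a *well-graded* family.

## 5 Discussion

The proof of Theorem 1 gives each hypothesis a single task. The smaller separator excludes an active path when $w$ is an ancestor of $X\cup Y\cup Z$, and the larger separator excludes it otherwise. Acyclicity is used only to find a node of $W$ with no other ancestor in $W$.

Consequently the same proof works in any finite directed graph, with paths understood to specify their edges, provided that no two distinct nodes of $W$ are ancestors of each other. Some such condition is necessary, as [Tian et al 98] observed. In the cyclic graph $X\to a\rightleftarrows b\leftarrow Y$, both $\emptyset$ and $\{a,b\}$ are separators, while $\{a\}$ and $\{b\}$ are not.
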